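# Optimal Oblivious Compression for Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable data attribution stores a short code for each training gradient and later computes the influence scores $g^\top(F+\lambda I)^{-1}g'$ from these codes. The code is usually *oblivious*, meaning that it is written without knowledge of the curvature $F$. Hu et al. (2026) proved that a random projection to $O(d_\lambda(F)/\varepsilon^2)$ dimensions has error $\varepsilon$, where $d_\lambda(F)$ is the effective dimension. This leaves open whether other codes do better, and how many bits any code needs.

We determine the number of bits per example over all oblivious encoders, linear or not, and all decoders. (i) **Worst-case gradients**: the answer is $\Theta(d_\lambda\varepsilon^{-2}\log\kappa)$, where $\kappa$ is the dynamic range of the gradients. Quantized random projection is therefore optimal in all three parameters. (ii) **Incoherent gradients**: on a large dataset in which no example has outsized self-influence, a nonlinear oblivious code needs only about the *information gain* $\frac12\log_2\det(I+F/(4\varepsilon^2\lambda))$. This can be exponentially smaller in its dependence on $\varepsilon$. (iii) **The exact rate**: for Gaussian gradients, the information gain is also necessary. This holds with the same leading constant for every spectrum that has an eigenvalue near $\lambda$ and many eigenvalues above it. The proof shows that an encoder which does not know the eigenbasis cannot do better than adding white noise.

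## 1 Introduction

Influence functions score a training example by the effect of a small change in its weight on a test prediction (Koh and Liang, 2017). Recomputing all training gradients for each test point is too slow. Large systems therefore compute each gradient once, compress it, and answer later queries from the stored codes (Park et al., 2023; Choe et al., 2024; Hu et al., 2025). The size of this store is a major bottleneck (Li et al., 2026). The standard compressor is a random projection, which can be applied before anything is known about the curvature.

Hu et al. (2026) proved that the dimension of the projection need only scale with the effective dimension of the curvature. They also gave a matching lower bound. That bound concerns the Gaussian sketch with the plug-in estimate on one family of curvatures, and it counts real coordinates. It does not say how small a gradient store can be. An encoder could sparsify, quantize, hash, or treat different examples differently, and a decoder could process all codes jointly. We allow all of these.

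**Setup and Notation.** A dataset $\mathcal G=(g_1,\dots,g_n)$ of gradients in $\mathbb R^d$ has empirical Fisher $F=\frac1n\sum_i g_ig_i^\top$. Fix $\lambda>0$. Write $\tau_\lambda(g,g')=g^\top(F+\lambda I)^{-1}g'$, and define $\tau_0$ with the pseudoinverse. The effective dimension and the information gain are
$$d_\lambda(F)=\operatorname{tr}\big(F(F+\lambda I)^{-1}\big),\qquad \mathcal I_\mu(F)=\tfrac12\log\det(I+F/\mu).$$
Here $\log$ has base 2 and $\ln$ has base $e$. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

A *$b$-bit oblivious store* has a random seed $\omega$, which is independent of the data and is not counted. It keeps the codes $M_i=\mathrm{Enc}_i(g_i,\omega)\in\{0,1\}^b$. Given the seed, all codes, and an uncompressed test gradient $g'$, its decoder returns scores $\hat\tau_1(g'),\dots,\hat\tau_n(g')$. Encoders and decoder are arbitrary measurable maps. The error of the store is
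$$\operatorname{err}(\mathcal G)^2=\sup_{0\ne g'\in\operatorname{range}(F)}\frac{\mathbb E_\omega\,\frac1n\sum_i\big(\hat\tau_i(g')-\tau_\lambda(g_i,g')\big)^2}{\tau_0(g',g')}.$$
This is the mean-square form of the criterion of Hu et al. (2026). Indeed, if the error on a training gradient $g$ is $g^\top e$, then its root mean square (RMS) over the dataset is
$$\|F^{1/2}e\|=\sup_{0\ne g\in\operatorname{range}(F)}\frac{|g^\top e|}{\sqrt{\tau_0(g,g)}}.\tag{1}$$

**Our Contributions.** We begin with arbitrary datasets. Here nothing improves on random projection, and the precision of its coordinates is as unavoidable as their number.

> **Main Result 1 (Worst-case gradients, Theorems 1 and 2):** Consider datasets with $d_\lambda(F)\le D$ and $\|g_i\|^2\le\kappa\lambda D$. An oblivious store with error $\varepsilon$ needs $\Omega(D\varepsilon^{-2}\log\kappa)$ bits per example in the worst case. A quantized Gaussian projection attains this bound.

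In the hard datasets, individual examples carry whole directions of $F$. Large datasets can be far more redundant. The decoder can then learn the curvature from all codes together, even though no encoder knows it.

> **Main Result 2 (Incoherent gradients, Theorem 3):** Let $\mu=4\varepsilon^2\lambda$. Suppose that $n$ is polynomially large and no self-influence $\tau_\mu(g_i,g_i)$ exceeds $K$ times the average. Then $K\,\mathcal I_\mu(F)$ bits per example give error $\varepsilon$, up to lower-order terms in both. The ambient dimension plays no role.

Our main theorem is that this rate cannot be improved, even by a store designed for one known spectrum.

> **Main Result 3 (The exact rate, Theorem 4 and Corollary 6):** Let the gradients be drawn from $\mathcal N(0,\Sigma)$, where $\Sigma$ has a known spectrum and an unknown eigenbasis. Suppose that its $q$-th eigenvalue is close to $\lambda$, with $q\ge\ln\operatorname{rank}(\Sigma)$. For polynomially large $n$, the optimal number of bits per example is
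> $$\big(1\pm O(\varepsilon+q^{-1/2})\big)\cdot\tfrac12\log\det\Big(I+\frac{\Sigma}{4\varepsilon^2\lambda}\Big),$$
> up to additive terms that are negligible when this quantity is much larger than $\log n$.

For eigenvalues $j^{-a}$ with $a>1$, the optimum is of order $d_\lambda\varepsilon^{-2/a}$ bits, compared with $d_\lambda\varepsilon^{-2}$ real numbers for projection.

### 1.1 Related Works

The projection guarantee of Hu et al. (2026) rests on stable-rank bounds for approximate matrix products (Cohen et al., 2016). Other analyses describe the extra damping caused by a sketch (LeJeune et al., 2022; Seth et al., 2026) or its effect on TRAK (Tong et al., 2026). Practical stores also use low-rank factors (Li et al., 2026) and one-bit codes with an eigenbasis correction (Heo et al., 2026). These works study particular compressors.

For Euclidean geometry, optimality among nonlinear maps and in bits is due to Larsen and Nelson (2017) and Alon and Klartag (2017). Clarkson and Woodruff (2009) and Dagan et al. (2019) prove memory lower bounds for streaming regression. The work closest to Theorem 2 is on estimating correlations and covariances under communication limits (Hadar et al., 2019; Rahmani et al., 2024). We take the use of strong data processing from there, and the factor $D/\varepsilon^2$ alone is essentially their bound. We obtain the product with $\log\kappa$ by hiding the relevant scale from the encoder, in the spirit of augmented indexing.

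The code in Theorem 3 uses correlated sampling followed by hashing (Braverman and Rao, 2011), in the Poisson form of Li and Anantharam (2021). Blind decoding of modulo-reduced Gaussian vectors (Romanov and Ordentlich, 2021) and estimation from mismatched codes (Kipnis et al., 2021) are related analyses of specific encoders. The information gain is a standard quantity in Gaussian process optimization (Srinivas et al., 2010). We know of no earlier converse showing that it is the rate forced by ignorance of the eigenbasis. Our proof combines rotational symmetry with the identity of Guo et al. (2005), applied along a process similar to stochastic localization (Eldan, 2013).

## 2 Compression of Worst-Case Gradients

Let $\mathcal W(D,\kappa)$ be the class of datasets with $d_\lambda(F)\le D$ and $\max_i\|g_i\|^2\le\kappa\lambda D$. Since $\operatorname{tr}F\ge\lambda d_\lambda(F)$, the *dynamic range* $\kappa$ compares the gradient norms with the smallest size that allows effective dimension $D$.

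### 2.1 Quantized Projection

**Theorem 1 (Upper bound for worst-case gradients).** *Let $1\le D\le n\le2^D$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. A Gaussian projection to $m=\lceil CD/\varepsilon^2\rceil$ dimensions, stored with $\frac12\log\kappa+C$ bits per coordinate, gives an oblivious store with error at most $\varepsilon$ on $\mathcal W(D,\kappa)$.*

The proof is in Appendix A. The precision does not grow with $1/\varepsilon$. Dithered rounding adds a known amount of damping, which the decoder subtracts.

### 2.2 The Barrier for Arbitrary Encoders

**Theorem 2 (Lower bound for worst-case gradients).** *Let $C\le D\le n\le\kappa D/8$, $\varepsilon\le1/100$ and $d\ge CD/\varepsilon^2$. Every oblivious store with error at most $\varepsilon$ on $\mathcal W(D,\kappa)$ has*
$$b\ \ge\ c\,\frac{D}{\varepsilon^2}\log\frac{\kappa D}{n}.$$

This matches Theorem 1 whenever $n\le D\sqrt\kappa$.

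We use three standard facts.

* **(F1)** Let $\zeta,\delta\in(0,1)$ and $N\ge C(\operatorname{rank}K+\ln(1/\delta))/\zeta^2$. With probability at least $1-\delta$, the empirical second moment of $N$ samples from $\mathcal N(0,K)$ lies between $(1-\zeta)K$ and $(1+\zeta)K$ (Vershynin, 2018, Theorem 4.6.1).
* **(F2)** Let $Z$ be a standard Gaussian vector and $W=\rho Z+\sqrt{1-\rho^2}Z'$, where $Z'$ is standard Gaussian and independent of $(Z,M)$. Then $I(M;W)\le\rho^2I(M;Z)$. This is the Gaussian strong data-processing inequality (Erkip and Cover, 1998), which tensorizes.
* **(F3)** If $\Theta$ is Haar distributed on $O(k)$, $k\ge3$, and $\|B\|_F=1$, then $\Pr(\langle B,\Theta\rangle\ge t)\le e^{-ckt^2}$ for $t>0$ (Meckes, 2019, Theorem 5.17).

**Proof.** *Construction.* Let $k=\lfloor D/3\rfloor$, $L=\lfloor\log_4(\kappa D/(2n))\rfloor\ge1$ and $\rho=64\varepsilon$. Take independent standard Gaussian $k\times d$ matrices $Z_0,\dots,Z_L,Z'$ and an independent Haar matrix $\Theta\in O(k)$. For a level $\ell\in\{0,\dots,L-1\}$, set
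$$X=\sum_{j=0}^L2^jZ_j,\qquad Y=\sum_{j>\ell}2^{j-\ell}Z_j,\qquad W=\rho\,\Theta Z_\ell+\sqrt{1-\rho^2}\,Z'.$$
The gradients are the $3k$ rows of $X,Y,W$, multiplied by $\sqrt{n\lambda/d}$, followed by $n-3k$ zero vectors. Note that $X$ does not depend on $\ell$.

Let $\hat K$ be the Gram matrix of the $3k$ rows, divided by $d$, and let $K=\mathbb E[\hat K\mid\Theta]$. By (F1), the event
$$\mathcal A=\{(1-\varepsilon/2)K\preceq\hat K\preceq(1+\varepsilon/2)K\}$$
has probability at least $0.99$. On $\mathcal A$, every squared gradient norm is at most $2\cdot4^Ln\lambda\le\kappa\lambda D$. Also $d_\lambda(F)\le3k\le D$, so the dataset lies in $\mathcal W(D,\kappa)$.

*The scores reveal $\Theta$.* For the nonzero gradients, the matrix $(\tau_\lambda(g_i,g_j)/n)_{ij}$ equals $I-(\hat K+I)^{-1}$. On $\mathcal A$, it is within $\varepsilon$ of $H=I-(K+I)^{-1}$ in operator norm. After conjugation by $\operatorname{diag}(I,I,\Theta)$, the matrix $K+I$ becomes $T\otimes I_k$, where
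$$T=\begin{pmatrix}a^2(s+v)+1&as&a\rho\\ as&s+1&0\\ a\rho&0&2\end{pmatrix},\qquad a=2^\ell,\quad s=\sum_{j>\ell}4^{j-\ell}\ge4,\quad v=\sum_{j\le\ell}4^{j-\ell}\le\tfrac43.$$
We have $\det T\le2\big(a^2(sv+s+v)+s+1\big)\le8a^2s$ and $(T^{-1})_{23}=a^2s\rho/\det T$. Hence the $(Y,W)$ block of $H$ is $h\Theta^\top$ for a known number $h$ with $|h|\ge\rho/8=8\varepsilon$.

Query the store with each of the $k$ gradients from $W$. Each has $\tau_0(g',g')\le n$. Read the returned scores of the gradients from $Y$, divide by $nh$, and transpose. This gives an estimate $\hat\Theta$ with
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat\Theta-\Theta\|_F^2\big]\le\frac{4k\varepsilon^2}{h^2}\le\frac k{16}.$$
Thus $\|\hat\Theta-\Theta\|_F\le\sqrt k/2$ with probability at least $1/2$. For a fixed matrix $B$, the event $\|B-\Theta\|_F\le\sqrt k/2$ implies $\langle B,\Theta\rangle\ge\frac12\sqrt{3k}\,\|B\|_F>0$. By (F3), it has probability at most $e^{-ck^2}$. Fano's inequality now gives $I(\Theta;\hat\Theta)\ge ck^2$.

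*Each level needs its own bits.* Let $M_X$ be the codes of the rows of $X$, and write $Z_{>\ell}=(Z_j)_{j>\ell}$. The estimate $\hat\Theta$ is a function of $(M_X,W,Z_{>\ell},\omega)$. The matrix $\Theta$ is independent of $(W,Z_{>\ell},\omega)$, and it is also independent of $(M_X,Z_\ell,Z_{>\ell},\omega)$. Therefore
$$ck^2\le I(\Theta;M_X\mid W,Z_{>\ell},\omega)\le I(W;M_X\mid\Theta,Z_{>\ell},\omega)\le\rho^2I(Z_\ell;M_X\mid Z_{>\ell},\omega),$$
where the last step applies (F2) to $\Theta^\top W$. The variable $M_X$ is the same at every level. Summing over $\ell$ and using the chain rule gives $cLk^2\le\rho^2kb$. ∎

## 3 Compression of Incoherent Gradients

Suppose the decoder knew $F$ and a noisy copy $g_i+\sqrt\mu\,\xi_i$ of each gradient, with $\xi_i$ standard Gaussian. For $g'\in\operatorname{range}(F)$, its mean squared error would be
$$\mu\|(F+\lambda I)^{-1}g'\|^2\le\mu\max_{t\ge0}\frac{t}{(t+\lambda)^2}\,\tau_0(g',g')=\frac{\mu}{4\lambda}\tau_0(g',g').\tag{2}$$
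So $\mu=4\varepsilon^2\lambda$ is a tolerable noise level. We show that such a noisy copy can be stored obliviously in about $\mathcal I_\mu(F)$ bits, and that no oblivious code is cheaper.

### 3.1 Attaining the Information Gain

The average of the self-influences $\tau_\mu(g_i,g_i)$ is $d_\mu(F)$. Define
$$\mathcal B_\mu(\mathcal G)=\mathcal I_\mu(F)+\frac{\max_i\tau_\mu(g_i,g_i)-d_\mu(F)}{2\ln2}.$$
We always have $d_\mu(F)\le(2\ln2)\,\mathcal I_\mu(F)$. Hence $\mathcal B_\mu(\mathcal G)\le K\mathcal I_\mu(F)$ if no self-influence exceeds $K$ times the average.

**Theorem 3 (Upper bound for incoherent gradients).** *Let $\varepsilon\le1/2$, $\mu=4\varepsilon^2\lambda$, $B,\chi\ge1$ and $n\ge(C\chi)^{30}$. In every dimension $d$, there is an oblivious store with*
$$b\le B+C\big(\sqrt{B\log n}+\log n\big)$$
*whose error is at most $\varepsilon+C\chi n^{-1/30}$ on every dataset with $\mathcal B_\mu(\mathcal G)\le B$ and $\max_i\|g_i\|^2\le\chi\mu$.*

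**Proof sketch.** Project to a moderately large dimension, which does not enter the code length. Each encoder spends one bit on a random entry of its projected outer product. From these bits the decoder learns the projected curvature. The encoder also selects a noisy copy of its gradient from a shared Poisson process and stores a hash of it. The hash is too short to identify the point by itself. Once the decoder knows the curvature, it identifies the point among the plausible ones. The complete proof is in Appendix B. ∎

We have not optimized the condition on $n$, which serves only to learn the curvature. The coding step is not computationally efficient. Section 4 gives an efficient variant for a decoder that already has $F$.

### 3.2 Optimality of the Information Gain

Fix a spectrum $t_1\ge\dots\ge t_r>0$ with $r\le d$. Call a store *$\varepsilon$-accurate for this spectrum* if the following holds for every $\Sigma\succeq0$ with these nonzero eigenvalues: a dataset of $n$ independent samples from $\mathcal N(0,\Sigma)$ has $\operatorname{err}(\mathcal G)\le\varepsilon$ with probability at least $1-1/n$. The store may depend on the spectrum.

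**Theorem 4 (Lower bound for every spectrum).** *Let $\varepsilon\le1/4$ and $n\ge Cr\varepsilon^{-8}$. For any index $q\ge\ln r$, put $h_q=t_q/(t_q+\lambda)$ and $\mu_q=\varepsilon^2(t_q+\lambda)^2/t_q$. Every oblivious store that is $\varepsilon$-accurate for the spectrum has*
$$b\ \ge\ \Big(1-\frac{C\varepsilon}{h_q}-\frac C{\sqrt q}\Big)\,\frac12\sum_{j=2}^r\log\Big(1+\frac{t_j}{\mu_q}\Big).$$

The proof uses a single query, the $q$-th eigenvector, and gives $\Sigma$ to the decoder for free. It reduces to the following statement about one encoder.

**Proposition 5 (White-noise barrier).** *Let $x\sim\mathcal N(0,\operatorname{diag}(t_1,\dots,t_r))$. Let $U\in\mathbb R^{d\times r}$ be a uniformly random matrix with orthonormal columns, with $x,U,\omega$ independent. Let $M=\mathrm{Enc}(Ux,\omega)\in\{0,1\}^b$. Suppose that $q\ge\ln r$ and that $x_q$ can be estimated from $(M,U,\omega)$ with mean squared error at most $\eta t_q$. Then*
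$$b\ \ge\ \Big(1-C\sqrt\eta-\frac C{\sqrt q}\Big)\,\frac12\sum_{j=2}^r\log\Big(1+\frac{t_j}{\eta t_q}\Big).$$

Thus accuracy in one unknown direction costs as much as the same accuracy in all directions. The sum includes directions whose variance is far below the allowed error.

**Proof sketch.** Reveal $x$ gradually, so that at level $s$ the remaining variance of coordinate $j$ is $\min(t_j,s)$. The coordinates with $t_j\ge s$ then have isotropic uncertainty. The encoder cannot distinguish among those of their directions that are orthogonal to the part already revealed, so these directions share one estimation error. A rotation identity bounds this error for $s>t_q$. Combining the code with the revealed information bounds it for $s<t_q$. Integrating over $s$ turns these bounds into a lower bound on the entropy of $M$. Complete proofs of the proposition, the theorem and the next corollary are in Appendix C. ∎

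**Corollary 6 (Optimal oblivious rate).** *Let $\varepsilon\le1/4$, and suppose $|t_q/\lambda-1|\le\sqrt\varepsilon$ for some $q\ge\ln r$. Let $n\ge(r+\sum_jt_j/\lambda+1/\varepsilon)^C$ and $\mathcal I=\frac12\sum_j\log(1+t_j/(4\varepsilon^2\lambda))$. The smallest code length $b^\star$ of an $\varepsilon$-accurate oblivious store satisfies*
$$|b^\star-\mathcal I|\le C\big(\varepsilon+q^{-1/2}\big)\mathcal I+C\big(\sqrt{\mathcal I\log n}+\log n\big).$$

## 4 Examples and Discussion

**The Cost of Obliviousness.** An encoder that knows the eigenbasis needs relative squared error $\varepsilon^2/h_j^2$ in coordinate $j$. The classical Gaussian rate–distortion function for this requirement is $\sum_j\max\{0,\log(h_j/\varepsilon)\}$. The table compares it with Corollary 6 and with the projection dimension of Hu et al. (2026). Entries are orders of magnitude for small $\varepsilon$ and large effective dimension.

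| Spectrum | Projection (real numbers) | Optimal oblivious (bits) | Known eigenbasis (bits) |
|---|---|---|---|
| $k$ eigenvalues $\lambda$ | $k/\varepsilon^2$ | $k\log(1/\varepsilon)$ | $k\log(1/\varepsilon)$ |
| $k$ eigenvalues $\kappa\lambda$ and $k$ eigenvalues $\lambda$ | $k/\varepsilon^2$ | $k\log(\kappa/\varepsilon)$ | $k\log(1/\varepsilon)$ |
| $t_j=j^{-a}$, $a>1$ | $d_\lambda\varepsilon^{-2}$ | $d_\lambda\varepsilon^{-2/a}$ | $d_\lambda\varepsilon^{-1/a}$ |

Obliviousness has a cost at both ends of the spectrum. Large directions must be recorded with more precision than their scores require. Small directions must be recorded even though their scores are negligible.

**An Efficient Variant.** If the decoder has $F$, much of the saving is available by linear algebra. Store $Pg_i$ for a Gaussian sketch with $m\ge C(d_\mu(F)+\ln(1/\delta))$ rows, where $\mu=4\varepsilon^2\lambda$. Compute scores from $\hat g_i=FP^\top(PFP^\top+\mu I)^{-1}Pg_i$.

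Let $G=F^{1/2}P^\top PF^{1/2}$. The proof of Theorem 2 of Hu et al. (2026) gives $G+\mu I\succeq\frac12(F+\mu I)$ with probability at least $1-\delta$. On this event,
$$\frac1n\sum_i(g_i-\hat g_i)(g_i-\hat g_i)^\top\preceq\mu^2F^{1/2}(G+\mu I)^{-2}F^{1/2}\preceq2\mu I.$$
By (2), the normalized RMS error is at most $\sqrt2\,\varepsilon$ for all queries in $\operatorname{range}(F)$. This is the usual Nyström estimate (see Frangella et al., 2023). It uses $O(d_{4\varepsilon^2\lambda}(F)+\ln(1/\delta))$ real numbers per example and needs no incoherence.

## 5 Conclusion

Quantized random projection is the best oblivious compressor for worst-case gradients. For large incoherent datasets, the governing quantity is the information gain at scale $4\varepsilon^2\lambda$. For Gaussian gradients it gives the optimal rate, including the leading constant.

Three questions remain. We do not know an efficient code that attains this constant. We have not determined the transition between the two regimes as the dataset becomes more redundant. Finally, our results concern the accuracy of influence scores, and they do not address how well those scores predict retraining.

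## Appendix A. Proofs for Section 2.1 (Quantized Projection)

**Projection error.** Let $P\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, and let $G=F^{1/2}P^\top PF^{1/2}$. The projected scores are $(Pg_i)^\top(PFP^\top+\lambda I)^{-1}Pg'$. By (1), their RMS error, divided by $\sqrt{\tau_0(g',g')}$, is at most
$$\|G(G+\lambda I)^{-1}-F(F+\lambda I)^{-1}\|.\tag{3}$$
Theorem 2 of Hu et al. (2026) states that (3) is at most $\zeta\in(0,1)$ with probability at least $1-\delta$ when $m\ge C(d_\lambda(F)+\ln(1/\delta))/\zeta^2$. Since (3) never exceeds 1, integrating the tail bounds its second moment by $CD/m$.

**Encoder.** Set $\Delta^2=\lambda D/m$. The seed contains independent dithers $\delta_i$, uniform on $[-\frac12,\frac12]^m$. Encoder $i$ rounds $Pg_i/\Delta+\delta_i$ to the nearest integer vector $k_i$. The reconstruction is $y_i=\Delta(k_i-\delta_i)$. Given $P$, the errors $y_i-Pg_i$ are independent and uniform on $[-\Delta/2,\Delta/2]^m$.

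If $\|Pg_i\|^2\le4\kappa\lambda D$, then $\|k_i\|\le(2\sqrt\kappa+1)\sqrt m$. By a volume comparison, there are at most $(C\sqrt\kappa)^m$ such integer vectors, which gives the stated code length. Otherwise the encoder stores an overflow symbol and the decoder returns zeros, whose normalized error is at most 1. An overflow occurs with probability at most $ne^{-m/2}\le CD/m$.

**Decoder.** Let $V$ and $Y=V+\Xi$ have rows $(Pg_i)^\top/\sqrt n$ and $y_i^\top/\sqrt n$. Then $\mathbb E\,\Xi\Xi^\top=\beta I$, where $\beta=\lambda D/(12n)\le\lambda/12$. Put
$$S=VV^\top+\lambda I,\qquad\hat S=YY^\top+(\lambda-\beta)I.$$
The vector of projected scores is $\sqrt n\,S^{-1}VPg'$. The decoder returns $\sqrt n\,\hat S^{-1}YPg'$.

**Rounding error.** For $g'\in\operatorname{range}(F)$, we can write $Pg'=V^\top a$ with $\|a\|^2=\tau_0(g',g')$. So the normalized rounding error is at most $\|R\|$, where
$$R=\hat S^{-1}YV^\top-S^{-1}VV^\top=\lambda(S^{-1}-\hat S^{-1})-\hat S^{-1}N,\qquad N=V\Xi^\top+\Xi\Xi^\top-\beta I.$$
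Define
$$\zeta=\frac{2\|S^{-1/2}V\Xi^\top\|}{\sqrt\lambda}+\frac{\|\Xi\Xi^\top-\beta I\|}{\lambda}.$$
Then $\|S^{-1/2}(\hat S-S)S^{-1/2}\|\le\zeta$ and $\|S^{-1/2}N\|\le\sqrt\lambda\,\zeta$. If $\zeta\le1/2$, the second expression for $R$ gives $\|R\|\le4\zeta$. If $\zeta>1/2$, substitute $V^\top=Y^\top-\Xi^\top$ in the first term of the first expression. This gives
$$\|R\|\le2+\|\Xi\|/\sqrt\lambda\le2+\sqrt{1+\zeta}\le7\zeta.$$

It remains to bound $\zeta$. Since $\|S^{-1/2}V\|\le1$, each bilinear form of the $n\times n$ matrix $S^{-1/2}V\Xi^\top$ on unit vectors is sub-Gaussian with parameter $C\Delta/\sqrt n$. A union bound over two nets of size $9^n$ gives $\mathbb E\|S^{-1/2}V\Xi^\top\|^2\le C\Delta^2$. The sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives
$$\big(\mathbb E\|\Xi\Xi^\top-\beta I\|^2\big)^{1/2}\le C\frac{\Delta^2}{n}(\sqrt{mn}+n)\le C\lambda\sqrt{D/m},$$
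where we used $n\ge D$. Hence $\mathbb E\zeta^2\le CD/m$. The projection, overflow and rounding errors together are at most $C\sqrt{D/m}$, which proves Theorem 1. ∎

## Appendix B. Proofs for Section 3.1 (Attaining the Information Gain)

### B.1 Coding with a Prior Known Only to the Decoder

The following is a form of the Poisson matching lemma of Li and Anantharam (2021).

**Lemma 7.** *Let $p$ and $\pi$ be positive densities on $\mathbb R^m$. Using shared randomness, an encoder that knows only $p$ can draw $y\sim p$ and write $b_0$ bits with the following property. A decoder that knows only $\pi$ recovers $y$, except with conditional probability at most $2^{-b_0}p(y)/\pi(y)$ given $y$.*

**Proof.** Share a unit-rate Poisson process $\{(Y_j,T_j)\}$ on $\mathbb R^m\times\mathbb R_+$, with independent uniform labels in $\{0,1\}^{b_0}$. The encoder selects the point minimizing $T_j/p(Y_j)$ and writes its label. Its location $y$ has density $p$, and the minimum $s$ is an independent exponential variable of mean 1.

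The decoder minimizes $T_j/\pi(Y_j)$ among the points with that label. Given $(y,s)$, the other points form a Poisson process on the region $\{T>sp(Y)\}$. The expected number of them that have the same label and satisfy $T_j/\pi(Y_j)\le sp(y)/\pi(y)$ is at most $2^{-b_0}sp(y)/\pi(y)$. Average over $s$. ∎

### B.2 Proof of Theorem 3

Set $\gamma=n^{-1/30}\le1/(C\chi)$ and $m=\lceil\gamma^{-6}\rceil$. Take $P$ and $G$ as in Appendix A, and write $v_i=Pg_i$ and $\tilde F=PFP^\top$. We use the identity
$$\tau_\mu(g_i,g_i)=\min_a\Big\{\|a\|^2+\frac{\|g_i-F^{1/2}a\|^2}{\mu}\Big\}\le\chi,\tag{4}$$
and denote the minimizer by $a_i$.

**Learning the curvature.** The seed assigns each example an independent uniform pair $(j_i,l_i)\in[m]^2$. Encoder $i$ stores a random sign whose mean is $(v_i)_{j_i}(v_i)_{l_i}/(2\chi\mu)$, truncated to $[-1,1]$. The decoder adds each sign, multiplied by $2\chi\mu m^2/n$, to entry $(j_i,l_i)$ of an initially zero matrix. Let $\hat F$ be the nearest positive semidefinite matrix to the result in Frobenius norm.

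Let $\mathcal E$ be the event that the following three statements hold.

1. $\|Pz\|^2\le(1+\gamma)\|z\|^2$ for all $z\in\{g_i,\ g_i-F^{1/2}a_i:i\le n\}$.
2. $\|G-F\|_F\le\gamma\mu$.
3. $\|\hat F-\tilde F\|_F\le\gamma\mu$.

The first fails with probability at most $2ne^{-m\gamma^2/8}$. For the second, $\mathbb E\|G-F\|_F^2\le2(\operatorname{tr}F)^2/m\le2\chi^2\mu^2/m$. When the first holds, no truncation occurs, and the matrix built from the signs is unbiased for $\tilde F$. Then $\mathbb E[\|\hat F-\tilde F\|_F^2\mid P]\le4\chi^2\mu^2m^4/n$. By Markov's inequality, $\Pr(\mathcal E^c)\le C\gamma^2$.

**Storing noisy copies.** Apply Lemma 7 to each example with fresh randomness, taking $p_i=\mathcal N(v_i,\mu I)$ and $\pi=\mathcal N(0,\hat F+\mu I)$. The selected point is $y_i=v_i+\sqrt\mu\,\xi_i$, where $\xi_i$ is standard Gaussian given $(P,\hat F)$. Define
$$\psi(x)=\tfrac12\Big(\ln(1+x)-\frac x{1+x}\Big),\qquad H=\hat F(\hat F+\mu I)^{-1},\qquad K_i=\operatorname{tr}\psi(\hat F/\mu)+\tfrac12v_i^\top(\hat F+\mu I)^{-1}v_i.$$
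Expanding the two Gaussian densities gives
$$\ln\frac{p_i(y_i)}{\pi(y_i)}=K_i+\sqrt\mu\,v_i^\top(\hat F+\mu I)^{-1}\xi_i-\tfrac12\big(\xi_i^\top H\xi_i-\operatorname{tr}H\big).\tag{5}$$

We first bound $K_i$ on $\mathcal E$. The matrices $\tilde F$ and $G$ have the same nonzero eigenvalues. By the Hoffman–Wielandt inequality, the ordered spectra of $\hat F/\mu$ and $F/\mu$, padded with zeros, are within $2\gamma$ in $\ell_2$. Since $0\le\psi'(x)\le x/2$ and $\|F/\mu\|_F\le\chi$, the two traces of $\psi$ differ by at most $4\chi\gamma$.

Next, use $a_i$ in the analogue of (4) for $v_i$ and $PF^{1/2}$. Together with statement 3, this gives
$$v_i^\top(\hat F+\mu I)^{-1}v_i\le\frac{1+\gamma}{1-\gamma}\tau_\mu(g_i,g_i)\le\tau_\mu(g_i,g_i)+4\chi\gamma.$$
By definition, $\mathcal B_\mu(\mathcal G)\ln2=\operatorname{tr}\psi(F/\mu)+\frac12\max_i\tau_\mu(g_i,g_i)$. Hence $K_i\le K:=B\ln2+1$.

We now bound the fluctuations in (5). The linear term has variance at most $2K_i$. Also $\operatorname{tr}H^2\le4K_i$, because $(x/(1+x))^2\le4\psi(x)$. Laurent and Massart (2000, Lemma 1) show that $\xi_i^\top H\xi_i\ge\operatorname{tr}H-2\sqrt{u\operatorname{tr}H^2}$, except with probability $e^{-u}$. So (5) is at most $K+4\sqrt{Ku}$, except with probability $2e^{-u}$.

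Take $u=2\ln n$ and $b_0=\lceil(K+4\sqrt{Ku}+u)/\ln2\rceil$. On $\mathcal E$, the decoder recovers all $y_i$, except with probability $3/n$. The code length $b_0+1$ is as claimed.

**Scores.** Normalize $\tau_0(g',g')=1$, so that $g'=F^{1/2}a$ with $\|a\|=1$. Put
$$\hat w=(\hat F+\lambda I)^{-1}Pg',\qquad\tilde w=(\tilde F+\lambda I)^{-1}Pg'.$$
The decoder returns $y_i^\top\hat w$, clipped to absolute value $\sqrt{\chi\mu}\,\|g'\|/\lambda\le\chi$. The true score obeys the same bound, so clipping never increases the error. All failure events together therefore contribute at most $C\chi\gamma$ to $\operatorname{err}(\mathcal G)$.

As in (2), $\|\tilde w\|\le1/(2\sqrt\lambda)$. Since $\mu\le\lambda$, on $\mathcal E$ we also have $\|\hat w-\tilde w\|\le\gamma/(2\sqrt\lambda)$. Write
$$y_i^\top\hat w-\tau_\lambda(g_i,g')=\sqrt\mu\,\xi_i^\top\hat w+v_i^\top(\hat w-\tilde w)+\big(v_i^\top\tilde w-\tau_\lambda(g_i,g')\big).$$
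On $\mathcal E$, the first term has standard deviation at most $(1+\gamma)\varepsilon$. The second is at most $\gamma\sqrt\chi$ in absolute value. By (3), the third has RMS at most $\|G-F\|/\lambda\le\gamma$. The total error is at most $\varepsilon+C\chi\gamma$. ∎

## Appendix C. Proofs for Section 3.2 (Optimality of the Information Gain)

### C.1 A Rotation Inequality

Write $\sigma=(U,\omega)$. For a Gaussian law $\nu$ on $\mathbb R^r$, draw $x\sim\nu$ independently of $\sigma$, and let $M=\mathrm{Enc}(Ux,\omega)$. Define
$$e=x-\mathbb E[x\mid\sigma,M],\qquad\mathsf D(\nu)=\mathbb E[ee^\top].$$
For an orthogonal matrix $Q$, let $Q\nu$ be the law of $Qx$. Since $UQ$ has the same law as $U$,
$$\mathsf D(Q\nu)=Q\,\mathsf D(\nu)\,Q^\top.\tag{6}$$
This is the only way in which obliviousness enters the proof of Proposition 5.

**Lemma 8.** *Let $u,w$ be orthonormal. Suppose that under $\nu$ the coordinates $x_u=u^\top x$ and $x_w=w^\top x$ are centered, with variances $s_u\ge s_w>0$. Suppose they are independent of each other and of the component of $x$ orthogonal to both. Then $v_u=u^\top\mathsf D(\nu)u/s_u$ and $v_w=w^\top\mathsf D(\nu)w/s_w$ satisfy $v_u\le5\sqrt{v_w}$.*

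**Proof.** Let $R_\theta$ be the rotation in the plane of $u$ and $w$ with $R_\theta w=w\cos\theta+u\sin\theta$. Let $\Lambda_\theta$ be the density of $R_\theta\nu$ with respect to $\nu$. Then
$$\partial_\theta\Lambda_\theta\big|_{\theta=0}=-\Big(\frac1{s_w}-\frac1{s_u}\Big)x_wx_u.$$
Keep the estimator that is optimal for $\nu$, but draw $x$ from $R_\theta\nu$. Its error matrix is $A(\theta)=\mathbb E_\nu[\Lambda_\theta ee^\top]$. We may differentiate under the expectation at $0$. Indeed, $e$ has all moments, and $|\partial_\theta\Lambda_\theta|$ has a square-integrable bound that is uniform for small $\theta$.

The conditional mean minimizes the error matrix. By (6), $A(\theta)-R_\theta\mathsf D(\nu)R_\theta^\top\succeq0$, with equality at $\theta=0$. The derivative of this matrix at $0$ therefore vanishes. Its $(w,u)$ entry gives
$$s_uv_u-s_wv_w=\Big(\frac1{s_w}-\frac1{s_u}\Big)\mathbb E[x_wx_ue_we_u].$$
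Let a bar denote division by the prior standard deviation of the coordinate. Then
$$v_u=\frac{s_w}{s_u}v_w+\Big(1-\frac{s_w}{s_u}\Big)\mathbb E[\bar x_w\bar x_u\bar e_w\bar e_u].$$
By Hölder's inequality, the expectation is at most
$$\|\bar e_w\|_{L^2}\|\bar x_w\bar x_u\|_{L^4}\|\bar e_u\|_{L^4}\le\sqrt{v_w}\cdot\sqrt3\cdot2\cdot3^{1/4}\le5\sqrt{v_w}.$$
Since $v_w\le1$, the claim follows. ∎

### C.2 Proof of the White-Noise Barrier

We may assume that $\eta$ is below, and $q$ above, a suitable absolute constant, since otherwise the bound is vacuous. Put $\mu=\eta t_q$. Information is measured in nats in this proof.

**Step 1: Revealing the gradient.** Take independent Brownian motions $B_j$, and set
$$x_j=B_j(t_j),\qquad y_j(s)=B_j\big((t_j-s)_+\big),\qquad k(s)=\#\{j:t_j\ge s\}.$$
Given $y(s)=y$ and all values $y(s_1)$ with $s_1>s$, the vector $x$ has law $\nu_y=\mathcal N(y,\operatorname{diag}(\min(t_j,s)))$. The vector $y$ lies in $\mathbb R^{k(s)}$, the span of the first $k(s)$ coordinates.

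Suppose $k(s)\ge2$, and let $T_y=\mathbb R^{k(s)}\cap y^\perp$. Every orthogonal map of $T_y$, extended by the identity, preserves $\nu_y$. By (6), $\mathsf D(\nu_y)$ acts on $T_y$ as multiplication by a scalar $sv_y$, where $v_y\in[0,1]$. Define
$$v(s)=\mathbb E\,v_{y(s)},\qquad J(s)=\frac{1-v(s)}s\ge0.$$

**Step 2: Entropy as an integral.** We claim that
$$b\ln2\ \ge\ \frac12\int_0^{t_2}(k(s)-1)J(s)\,ds.\tag{7}$$
We use the identity of Guo et al. (2005). For a square-integrable vector $X$ and $Y_\gamma=\sqrt\gamma X+N$, with $N$ an independent standard Gaussian vector, it states that
$$\frac{d}{d\gamma}I(X;Y_\gamma)=\frac12\mathbb E\big\|X-\mathbb E[X\mid Y_\gamma]\big\|^2.$$

Take $0<s_2<s_1\le t_2$ with no eigenvalue strictly between them. Let $k=k(s_1)$, and let $X$ consist of the first $k$ coordinates of $x$. Given $y(s_1)$, observing $y(s)$ for $s\in[s_2,s_1]$ is equivalent to observing $Y_\gamma$ with $\gamma=1/s-1/s_1$. The noise in this observation is independent of $(x,\sigma)$. Hence
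$$I(M;y(s_2)\mid\sigma,y(s_1))=I(X;y(s_2)\mid y(s_1))-I(X;y(s_2)\mid\sigma,M,y(s_1)).$$
At level $s$, the mean squared error for $X$ is $ks$ without the code. With the code it is at most $(k-1)sv(s)+s$. Since $|d\gamma|=ds/s^2$, the right-hand side is at least $\frac12\int_{s_2}^{s_1}(k-1)J(s)\,ds$.

By the Markov property, the left-hand side equals $H(M\mid\sigma,y(s_1))-H(M\mid\sigma,y(s_2))$. These differences telescope over consecutive intervals to at most $b\ln2$. This proves (7).

**Step 3: Levels above $t_q$.** Let $t_q<s\le t_2$, and condition on $y(s)=y$. Apply Lemma 8 to $\nu_y$, with $w$ the $q$-th coordinate vector and $u\in T_y$. Both coordinates are centered, with variances $t_q$ and $s$. Side information cannot increase the mean squared error for $x_q$, so the average of $v_w$ over $y$ is at most $\eta$. Jensen's inequality gives $v(s)\le5\sqrt\eta$. Therefore
$$J(s)\ge\frac{1-5\sqrt\eta}{s+\mu}\qquad(t_q<s\le t_2).\tag{8}$$
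At $s=t_q$, the $q$-th coordinate vector itself lies in $T_y$. Hence $v(t_q)\le\eta$.

**Step 4: Comparing two levels.** Let $0<s'<s\le t_q$, and write $y=y(s)$ and $y'=y(s')$. Given $y$, draw a uniform unit vector $u\in T_y$, independently of everything else. Put $\phi=(u^\top y')^2/\|y'\|^2$.

We have two estimates of $u^\top x$. The first uses $(\sigma,M,y,u)$ and has mean squared error $sv(s)$. The second is $\frac s{s-s'}u^\top y'$. Given $(y,u)$, its error is centered Gaussian, is independent of $(x,\sigma)$, and has variance $(1/s'-1/s)^{-1}$. The best convex combination of the two has mean squared error
$$\Big(\frac1{sv(s)}+\frac1{s'}-\frac1s\Big)^{-1}.$$

On the other hand, the conditional law of $x$ given $(y,u,y')$ is $\nu_{y'}$. The projection of $u$ onto $T_{y'}$ has squared norm $1-\phi$. So every estimate from $(\sigma,M,y,u,y')$ has mean squared error at least $s'\,\mathbb E[(1-\phi)v_{y'}]$. Comparing the two bounds gives
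$$\mathbb E[(1-\phi)v_{y'}]\le\frac{sv(s)}{sv(s)+s'(1-v(s))}.\tag{9}$$

**Step 5: Intermediate levels.** Take $s=t_q$ in (9). Since $\dim T_y\ge q-1$, we have $\mathbb E[\phi\mid y,y']\le1/(q-1)$. Let $\mu'=\mu/(1-\eta)$. Using $v(t_q)\le\eta$, we obtain
$$v(s')\le\frac{q-1}{q-2}\cdot\frac{\mu'}{s'+\mu'},\qquad\text{so}\qquad1-v(s')\ge\frac{s'-\mu'/(q-2)}{s'+\mu'}.$$
With $s_*=\mu/\sqrt q$, it follows that
$$J(s)\ge\frac{1-\eta-4/\sqrt q}{s+\mu}\qquad(s_*\le s<t_q).\tag{10}$$

**Step 6: Small levels.** Let $s'<s\le s_*$, and note that $s_*\le t_q/2$. Given $(y,u)$, the variable $u^\top y'$ is $\mathcal N(0,s-s')$. It is independent of the projection of $y'$ onto $\mathbb R^{k(s)}\cap u^\perp$. That projection equals $y$ plus isotropic Gaussian noise, in dimension at least 4. The function $z\mapsto\|z\|^{-2}$ is superharmonic in these dimensions. Hence
$$\mathbb E\phi\le(s-s')\,\mathbb E\|y\|^{-2}\le\frac{s-s'}{(q-2)(t_q-s)}\le\frac{4\eta}{q\mu}(s-s').$$
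The second inequality holds because the first $q$ coordinates of $y$ are independent centered Gaussians of variance at least $t_q-s$.

The right-hand side of (9) is at most $1-s'J(s)$. Its left-hand side is at least $v(s')-\mathbb E\phi$. Thus
$$J(s')\ge J(s)-\frac{4\eta}{q\mu}\cdot\frac{s-s'}{s'}.$$
Sum this inequality over increasingly fine geometric partitions of $[s,s_*]$. In the limit, $J(s)\ge J(s_*)-\frac{4\eta}{q\mu}\ln(s_*/s)$. Since $\ln r\le q$, inequality (10) yields
$$J(s)\ge\frac{1-5\eta-5/\sqrt q}{\mu}\qquad(s_*/r\le s\le s_*).\tag{11}$$

**Step 7: Integration.** By (8), (10) and (11), we have $J(s)\ge(1-C\sqrt\eta-C/\sqrt q)/(s+\mu)$ for almost every $s\in[s_*/r,t_2]$. Moreover,
$$\int_0^{t_2}\frac{k(s)-1}{s+\mu}\,ds=\sum_{j=2}^r\ln\Big(1+\frac{t_j}\mu\Big)\ge1.$$
The interval $(0,s_*/r)$ contributes at most $s_*/\mu=1/\sqrt q$ to this integral. Substituting into (7) proves Proposition 5. ∎

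### C.3 Proof of Theorem 4

Draw $U$ as in Proposition 5. Let $g_i=Ux_i$ with independent $x_i\sim\mathcal N(0,\operatorname{diag}(t_j))$, so that $\Sigma=U\operatorname{diag}(t_j)U^\top$. Let the query $g'$ be the $q$-th column of $U$.

Let $\mathcal A$ be the event that $\operatorname{err}(\mathcal G)\le\varepsilon$ and $(1-\varepsilon^2)\Sigma\preceq F\preceq(1+\varepsilon^2)\Sigma$. By the hypothesis and (F1), $\Pr(\mathcal A^c)\le2\varepsilon^8$. On $\mathcal A$, the query lies in $\operatorname{range}(F)$ and $\tau_0(g',g')\le1/((1-\varepsilon^2)t_q)$.

Put $w=(\Sigma+\lambda I)^{-1}g'=g'/(t_q+\lambda)$. On $\mathcal A$, the RMS difference between $\tau_\lambda(g_i,g')$ and $g_i^\top w$ is
$$\|F^{1/2}(F+\lambda I)^{-1}(\Sigma-F)w\|\le\|(F+\lambda I)^{-1/2}\Sigma^{1/2}\|\cdot\varepsilon^2\|\Sigma^{1/2}w\|\le\frac{2\varepsilon^2}{\sqrt{t_q}}.$$
Also $g_i^\top w=(x_i)_q/(t_q+\lambda)$. Define
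$$z_i=\frac{(x_i)_q}{\sqrt{t_q}},\qquad\tilde z_i=\frac{(t_q+\lambda)\hat\tau_i(g')}{\sqrt{t_q}}.$$
By the triangle inequality and averaging over examples, some index $i$ satisfies
$$\big\|\mathbf 1_{\mathcal A}(\tilde z_i-z_i)\big\|_{L^2}\le\frac{\varepsilon+C\varepsilon^2}{h_q}.$$

Clip $\tilde z_i$ to $[-\varepsilon^{-2},\varepsilon^{-2}]$. The error of the clipped estimate is at most
$$\mathbf 1_{\mathcal A}|\tilde z_i-z_i|+2\varepsilon^{-2}\mathbf 1_{\mathcal A^c}+(|z_i|-\varepsilon^{-2})_+.$$
Its $L^2$ norm is therefore at most $\sqrt\eta:=(1+C\varepsilon)\varepsilon/h_q$.

This estimate is a function of $(U,\omega,M_1,\dots,M_n)$. Given $(U,\omega)$, the other codes are independent of $(x_i,M_i)$. So $\mathbb E[z_i\mid U,\omega,M_i]$ is at least as accurate, and Proposition 5 applies to $\mathrm{Enc}_i$. Finally, $\eta t_q\le(1+C\varepsilon)\mu_q$, and $\log(1+\alpha t)\ge\alpha\log(1+t)$ for $\alpha\in[0,1]$. This gives the stated bound. ∎

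### C.4 Proof of Corollary 6

The functions $\ln(1+t)$ and $t/(1+t)$ are increasing, concave, and zero at $0$. Multiplying their argument by $1\pm O(\varepsilon)$ therefore changes their value by a factor $1\pm O(\varepsilon)$.

**Lower bound.** The assumption on $t_q$ gives $h_q\ge1/3$ and $\mu_q\le4\varepsilon^2\lambda(1+\varepsilon)$. Apply Theorem 4. The omitted term $j=1$ is at most $C\log n$, by the assumption on $n$.

**Upper bound.** Let $\varepsilon'=\varepsilon-\varepsilon^2$ and $\mu=4\varepsilon'^2\lambda$. By (F1) and Gaussian concentration, the following hold for all $i$ with probability at least $1-1/n$:
$$(1-\varepsilon)\Sigma\preceq F\preceq(1+\varepsilon)\Sigma,\qquad\|g_i\|^2\le C\operatorname{tr}(\Sigma)\log n,$$
$$g_i^\top(\Sigma+\mu I)^{-1}g_i\le d_\mu(\Sigma)+C\sqrt{d_\mu(\Sigma)\log n}+C\log n.$$
Since $d_\mu(\Sigma)\le C\mathcal I$, these imply
$$\mathcal B_\mu(\mathcal G)\le B:=(1+C\varepsilon)\mathcal I+C\big(\sqrt{\mathcal I\log n}+\log n\big).$$
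Apply Theorem 3 with accuracy $\varepsilon'$, this value of $B$, and $\chi=C\operatorname{tr}(\Sigma)\log(n)/\mu$. The assumption on $n$ gives $n\ge(C\chi)^{30}$ and $C\chi n^{-1/30}\le\varepsilon^2$. The resulting store is $\varepsilon$-accurate and has the claimed code length. ∎
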